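\documentclass[conference,10pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp Limits on Improving Peak Age in Intermittent Status Updating Through Storage and Concurrency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a batteryless node that spends one Poisson energy arrival on each non-preemptive sensing/computing (S/C) operation and on each transmission over an i.i.d. erasure channel. With feedback, an age threshold is known to minimize its average peak age of information (AoI). We determine how far this optimum can be lowered by a better node with the same energy source, processor and transmitter. First, we give the node a battery of $B$ units, still charged only between operations, and find an optimal policy. Any further storage saves at most a fraction $\beta p_e^{B-1}$ of the average peak AoI, where $p_e$ is the erasure probability and $\beta=0.3178\ldots$; this is sharp for all $B\geq2$. Next, we allow unlimited storage, simultaneous harvesting, S/C and transmission, and advance knowledge of energy arrivals and S/C times. For every $p_e$ we find the exact supremum of the improvement factor. It grows from $2.490\ldots$ at $p_e=0$ to $2.841\ldots$ as $p_e\to1$. If the batteryless node also lacks feedback, the supremum over all parameters is $\varphi^2+2\ln\varphi=3.580\ldots$, where $\varphi$ is the golden ratio. The bounds hold for i.i.d. S/C times of any finite-mean distribution and are approached by binary valued ones of large variance.
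\end{abstract}

\section{Introduction}

Age of Information (AoI) is the time since the newest update at a receiver was generated. It has become a standard objective for monitoring systems following \cite{kaul}; the survey \cite{survey} covers the area.

In this paper, we study the \textit{intermittent status updating} problem of Ozel \cite{ozel} and of Ozel and Rafiee \cite{or}. A node loses power after every operation. Each recharge pays for one non-preemptive sensing/computing (S/C) operation or for one transmission (Tx) through an erasure channel. Reference \cite{or} proves that, with feedback, an age threshold minimizes average peak AoI. Better scheduling therefore cannot improve on that result, but a better node can. Stored energy keeps a packet from aging during outages, and concurrency lets the node harvest while it computes. We ask how large these improvements can be.

The effect of a battery is well studied when updates are generated instantly and at no cost. With instantaneous error-free transmissions and Poisson energy of rate $\lambda$, the optimal time-average AoI is about $0.9012/\lambda$ for a unit battery and $0.5/\lambda$ for an infinite one \cite{wu}. Finite batteries are treated in \cite{bacinoglu,arafa1} and erasures in \cite{arafa2,feng}. Closer to our setting, \cite{ceran} studies a finite battery with a sensing cost through Markov decision processes and learning, and \cite{gong} finds an optimal two-threshold policy for a weighted sum of age and energy when sensing takes no time. Collecting energy before sensing is the harvest-then-use protocol analyzed in \cite{liu}. Thresholds for preempting service are studied in \cite{champati}. We know of no earlier worst-case comparison between the node of \cite{or} and a node with storage.

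We first extend the optimality theorem of \cite{or} to every battery size and obtain a sharp bound on what further storage can save. Our main result, Theorem \ref{main}, compares the batteryless node with an \textit{ideal node} that has unlimited storage, full concurrency and advance knowledge of everything except erasures. We find the worst-case ratio of their optimal average peak AoIs exactly for every erasure probability. It is always below $2.842$. The worst case is approached by a causal node that merely stores energy and harvests during operations, so the other abilities of the ideal node do not raise it. We also find the sharp constants for general i.i.d. recharge times and for a batteryless node without feedback. Our lower bounds hold for all policies, with no renewal or ergodicity assumption.

Section II describes the model. Section III treats the case with feedback and contains the main result, and Section IV removes feedback. Numerical values are in Section V and conclusions in Section VI.

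\section{The Model}

Unit energy arrivals form a Poisson process of rate $\lambda$, and each operation consumes one unit when it starts. The initial energy is finite. Packet $i$ starts aging when its S/C operation starts. This operation cannot be preempted and lasts $C_i\geq0$, where the $C_i$ are i.i.d. with mean $c<\infty$. A transmission carries one packet, lasts $D\geq0$, and is erased with probability $p=p_e<1$, independently of everything else. We put $q=1-p$. Energy arrivals and S/C times are independent. Until Section IV, the node learns the outcome of each transmission when it ends. We consider two kinds of node.

A \textbf{$B$-node}, $1\leq B\leq\infty$, stores up to $B$ energy units and the latest packet. It acts causally, performs one operation at a time, and may idle. Energy that arrives during an operation or at a full battery is lost. The \textit{batteryless} node of \cite{or} is the case $B=1$, as it holds only the charge for its next operation.

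The \textbf{ideal node} has an unlimited battery and data buffer, and it harvests at all times. Its single processor and single transmitter may run in parallel. It knows all energy arrival times and all $C_i$ in advance, but not future erasures. It can imitate any $B$-node.

A \textit{delivery} is the reception of a packet with a larger index than all those received before. Let $t_n'$ be the time of the $n$th delivery and $S_n$ the system time of the delivered packet. The first $n$ peaks of AoI add up to
\begin{align}\label{peaks}
\Pi_n=t_{n+1}'-t_1'+\sum_{l=1}^n S_l .
\end{align}
The average peak AoI is $\limsup_n\Pi_n/n$, taken to be infinite if deliveries stop. We write $P_B$ and $P^*$ for the infimum of the values that a $B$-node and the ideal node, respectively, can guarantee almost surely. Our lower bounds hold almost surely for $\liminf_n\Pi_n/n$.

Ratios do not depend on the time unit, so \textbf{we normalize $q\lambda=1$}. A recharge then has mean $q$. We also put $d=D/q$. Let $N_i$ be the number of transmissions that packet $i$ needs in order to get through. The $N_i$ are i.i.d. with $\Pr(N=j)=qp^{j-1}$. The system time of a delivered packet is at least
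\[X=C+ND=C+dqN .\]

\subsection{Windows}

A \textit{window} is a random variable $K\in\{0,1,\ldots,\infty\}$ determined by $C$ and independent randomization, with $\Pr(K>0)>0$. It limits the number of transmissions of a packet. Define
\begin{align}\label{ug}
u=1-p^K,\quad g=\sum_{j=1}^{K}(qj)\,qp^{j-1}=u-qK(1-u),
\end{align}
with $0^0=1$, and $u=g=1$ when $K=\infty$. For the delivery event $G=\{N\leq K\}$, let
\begin{align*}
x&=\Pr(G)=\E[u], & a&=\E[C|G]=\E[Cu]/x,\\
\sigma&=\E[qN|G]=\E[g]/x, & \bar S&=\E[X|G]=a+d\sigma .
\end{align*}
Note that $q\leq\sigma\leq1$. Primes mark the same quantities for a second window $K'$.

Suppose the batteryless node sends each packet until success, but at most $K$ times. We call this a \textit{window policy}. It makes $x/q$ attempts per packet on average, and an attempt with its recharge takes mean time $(1+d)q$. By the renewal reward theorem, its average peak AoI is
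\begin{align}\label{win}
(1+d)(1+\sigma)+\frac{c+q}{x}+a .
\end{align}

\subsection{Test Instances and Constants}

All our examples use binary valued S/C times, as in the numerical studies of \cite{ozel,or}. For $c>0$ and small $\delta>0$, the \textit{test instance} has
\begin{align}\label{test}
D=\delta,\quad C=\begin{cases}\delta,&\mbox{with probability }1-\delta,\\ \delta+(c-\delta)/\delta,&\mbox{with probability }\delta.\end{cases}
\end{align}
As $\delta\to0$, the mean of $C$ stays at $c$, while $d\to0$ and $X\to0$ in probability.

For $\kappa>0$, let $w(\kappa)$ be the positive root of $w-1+e^{-w}=\kappa$. It is increasing with $w'\geq1$, and $w(1)=1.8414\ldots$. The function
\[h(v)=\frac{1-e^{-v}}{1+v}\]
increases up to the root $v_*=1.1461\ldots$ of $e^v=2+v$ and decreases after it. Its maximum is $\beta=e^{-v_*}=0.3178\ldots$.

\section{Limits on Average Peak AoI with Feedback}

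We begin with sample path facts valid for any node and policy. Let $J_n\geq n$ be the index of the $n$th delivered packet, and let $A_n$ count the transmissions up to and including that delivery. The outcomes of successive transmissions are i.i.d., so almost surely
\begin{align}\label{att}
qA_n\geq(1-o(1))\,n .
\end{align}
Suppose that $Z_i\geq0$ are i.i.d. and that packet $i$, if delivered, has system time at least $Z_i$. For each $v$, the strong law of large numbers gives
\begin{align}\nonumber
\sum_{l=1}^nS_l&\geq nv-\sum_{i=1}^{J_n}(v-Z_i)^+\\
&=nv-J_n\big(\E[(v-Z)^+]+o(1)\big),\label{sel}
\end{align}
no matter how the delivered packets are selected.

\subsection{A Battery of Any Size}

Let $I_j$ be independent exponential recharge times of mean $q$, and define
\[Q_B=\sum_{j=1}^{(N-B+1)^+}I_j,\qquad Q_\infty=0 .\]
This is the outage time that a packet suffers if it is generated from a full battery and sent until success. By memorylessness of $N$, it is exponential with mean $1$ with probability $s=p^{B-1}$, and zero otherwise. Hence, for $v\geq0$,
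\begin{align}\label{QB}
\E[(v-Q_B)^+]=v-s(1-e^{-v}).
\end{align}
Let $V_B$ be the unique solution of
\begin{align}\label{VB}
\E[(V_B-X-Q_B)^+]=c+q .
\end{align}
For $B=1$, the next theorem recovers \cite[Theorem 1]{or}, and (\ref{VB}) extends the threshold equation of \cite{ozel}.

\begin{Theorem}\label{opt}
For $1\leq B\leq\infty$, we have $P_B=1+d+V_B$. For finite $B$, the following cycle is optimal. Charge fully and generate a packet. Transmit it whenever energy is available, until it is delivered or its age exceeds $V_B-D$.
\end{Theorem}
\begin{Proof}
Put $Z=X+Q_B$. The stated policy delivers a packet exactly when $Z\leq V_B$, and then with system time $Z$. Let $y=\Pr(Z\leq V_B)$. On average, a cycle has $y/q$ transmissions and $1+y/q$ recharges. By Wald's identity its mean length is $c+q+(1+d)y$. The average peak AoI is therefore
\[1+d+\frac{c+q+\E[Z\mathbf{1}\{Z\leq V_B\}]}{y}=1+d+V_B .\]
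Since $V_B\to V_\infty$, this also gives the upper bound for $B=\infty$.

Now take any policy. Energy arrivals observed only in idle time form a Poisson process. By the strong Markov property, we may generate them from a fresh Poisson process at each start of S/C. At most $B-1$ units remain at that moment, so packet $i$ needs at least $(N_i-B+1)^+$ arrivals of its own process before delivery. Thus (\ref{sel}) applies with i.i.d. copies of $Z$.

The node has spent at least $J_n+A_n$ units by time $t_n'$, so it has been idle for at least $(1-o(1))q(J_n+A_n)$. Adding S/C and Tx times and using (\ref{att}),
\[t_n'\geq J_n(c+q-o(1))+n(1+d-o(1)).\]
For $v<V_B$ we have $\E[(v-Z)^+]<c+q$. When we add (\ref{sel}), the coefficient of $J_n$ is therefore eventually positive. Hence $\liminf\Pi_n/n\geq1+d+v$, and we let $v\uparrow V_B$.
\end{Proof}

The following lemma separates the effect of outages from that of the S/C time distribution.

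\begin{Lemma}\label{sep}
Let $K$ be a window. Let $Q\geq0$ be stochastically nondecreasing in $N$, with $(N,Q)$ independent of $(C,K)$. If $\E[(V-X-Q)^+]=c+q$, then
\[\E[(V-Q)^+]\leq\bar S+\frac{c+q}{x}.\]
\end{Lemma}
\begin{Proof}
Since $X\geq0$,
\[(V-X-Q)^+\geq\mathbf{1}_G\,(V-X-\min\{Q,V\}).\]
Given $N$, the event $G$ is independent of $Q$. Moreover, $\Pr(G|N)$ is nonincreasing in $N$, while $\E[\min\{Q,V\}|N]$ is nondecreasing. Oppositely monotone functions of one variable have nonpositive covariance (Chebyshev's inequality). Thus $\E[\mathbf{1}_G\min\{Q,V\}]\leq x\,\E[\min\{Q,V\}]$. Taking expectations above gives $c+q\geq x(\E[(V-Q)^+]-\bar S)$.
\end{Proof}

\begin{Theorem}\label{store}
For every finite $B$,
\[P_\infty\geq(1-\beta p_e^{B-1})\,P_B .\]
If $B\geq2$, or if $B=1$ and $p_e\geq0.54$, this factor is the infimum of $P_\infty/P_B$ over $D$ and the distribution of $C$.
\end{Theorem}
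\begin{Proof}
The event $\{X\leq V_\infty\}$ is the delivery event of a window. By (\ref{VB}), that window has $\bar S+(c+q)/x=V_\infty$. Lemma \ref{sep} and (\ref{QB}) give
\[P_B-P_\infty\leq s(1-e^{-V_B})\leq s\beta(1+V_B)\leq s\beta P_B .\]
For sharpness, use (\ref{test}) with $c=v_*-s(1-\beta)-q$. This is positive for $B\geq2$ because $s\leq p$, and for $B=1$ when $q\leq0.46$. As $\delta\to0$, we get $V_B\to v_*$ and $V_\infty\to c+q$. Hence $P_\infty/P_B\to1-s\,h(v_*)$.
\end{Proof}

\subsection{A Lower Bound for the Ideal Node}

For a window $K$, define
\[T=\max\Big\{\frac cx,\ d,\ 1+\frac qx\Big\}.\]
The three terms are the times per delivery needed by the processor, the transmitter and the energy source. We will repeatedly use
\begin{align}\label{Tfacts}
T\geq1+q,\qquad 0\leq d\leq T,\qquad \frac{c+q}{x}\leq2T-1 .
\end{align}

\begin{Lemma}\label{ideal}
We have $P^*\geq\inf_K(T+\bar S)$. Conversely, for each bounded window, the ideal node achieves
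\begin{align}\label{ach}
\max\Big\{\frac cx+d,\ 1+\frac qx\Big\}+\bar S
\end{align}
causally, with one data buffer and with no overlap of S/C and Tx. In the test instances, $\limsup_{\delta\to0}P^*\leq\max\{c,1+q\}$.
\end{Lemma}
\begin{Proof}
The time $t_n'$ is at least each of $\sum_{i\leq J_n}C_i$, $DA_n$, and the time needed to obtain $J_n+A_n$ units. With (\ref{att}),
\[\frac{t_n'}{n}\geq(1-o(1))\max\Big\{\frac{cJ_n}{n},\ d,\ 1+\frac{qJ_n}{n}\Big\}.\]
Fix a sample path on which this holds, and on which (\ref{sel}) holds with $Z=X$ for all rational $v$. We may assume that $\liminf\Pi_n/n$ is finite. Pass to a subsequence that attains it and on which $n/J_n$ converges to some $x\leq1$. The last display forces $x>0$. By continuity, for all real $v$,
\[\liminf\frac{\Pi_n}{n}\geq\max\Big\{\frac cx,d,1+\frac qx\Big\}+v-\frac{\E[(v-X)^+]}{x}.\]
If $x<1$, let $v$ be an $x$-quantile of $X$. With an independent coin, choose $G$ of probability $x$ such that $\{X<v\}\subseteq G\subseteq\{X\leq v\}$. The last two terms then equal $\E[X|G]$; this is the usual variational formula for a tail mean \cite{ru}. If $x=1$, let $G$ be the sure event and let $v\to\infty$. Since $X$ is nondecreasing in $N$, we have $G=\{N\leq K\}$ for some window. This proves the lower bound.

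Now let $K\leq k$. Start each S/C once the previous packet is finished and $k+1$ units are stored. Then transmit without pause until success, at most $K$ times. Packet $i$ takes a time $b_i$ of mean $c+dx$ and uses $U_i$ units, with mean $1+x/q$. Let $e_j$ be the time when $k+1+\sum_{i<j}U_i$ units have been obtained, so that $e_j/j\to q+x$. Packet $n$ starts at
\[\max_{j\leq n}\Big(e_j+\sum_{i=j}^{n-1}b_i\Big)=n\max\{c+dx,\ q+x\}+o(n).\]
A fraction $x$ of the packets is delivered, with mean system time $\bar S$, which gives (\ref{ach}). In the test instances, take $K=k\mathbf{1}\{C=\delta\}$, let $\delta\to0$, and then let $k\to\infty$.
\end{Proof}

\subsection{The Largest Possible Improvement}

We can now prove the main result.

\begin{Theorem}\label{main}
For every $0\leq p_e<1$,
\[\sup\frac{P_1}{P^*}=r(p_e)\triangleq\frac{1+w(3-2p_e)}{2-p_e},\]
where the supremum is over $D$ and all finite-mean distributions of $C$. The function $r$ increases from $r(0)=2.490\ldots$ to the limit $\bar r=1+w(1)=2.841\ldots$ as $p_e\to1$.
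\end{Theorem}
\begin{Proof}
Write $r=r(p_e)=(1+w(1+2q))/(1+q)$. Take the test instances with $c=1+q$ and let $\delta\to0$. Theorem \ref{opt} and (\ref{QB}) give $P_1\to1+w(1+2q)$, while $\limsup P^*\leq1+q$ by Lemma \ref{ideal}. So the supremum is at least $r$.

For the upper bound, by Lemma \ref{ideal} it suffices to fix a window $K$ and prove
\begin{align}\label{goal}
P_1\leq r\,(T+a+d\sigma).
\end{align}
We will use the age threshold when $K$ is long, $K$ itself when it is moderate, and $2K$ when it is short.

\textit{Step 1: Properties of $r$.} The definition of $w$ gives
\begin{align}\label{mono}
\frac{1+w(2t-1)}{t}=\frac{2}{1-h(w(2t-1))}.
\end{align}
This decreases in $t\geq1$ because $w(1)>v_*$. It equals $r$ at $t=1+q$, which proves the monotonicity claim. Next, let $\eta=1-e^{-w(1+2q)}$. Then
\begin{align}\label{eta}
\eta>\frac56,\qquad r=2+\frac{\eta}{1+q}>\frac{12}{5}.
\end{align}
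Since $w'\geq1$ and $e^{-w(1)}<0.159$,
\[1-\eta\leq0.159(1-2q+2q^2)\leq0.16-0.34q+0.5q^2 .\]
The second inequality holds because $0.001-0.022q+0.182q^2$ has a negative discriminant. Substituting in $3-r=(q+1-\eta)/(1+q)$, we get
\begin{align}\label{rlow}
r\geq2.84-q/2 .
\end{align}

\textit{Step 2: Long windows.} Suppose $\sigma\geq5/6$, and put $t=T+\bar S/2\geq1+q$. Lemma \ref{sep} with $Q=Q_1$ and (\ref{Tfacts}) give $V_1\leq w(2t-1)$. By (\ref{mono}), $1+V_1\leq rt$. Also, $d\leq6\bar S/5\leq r\bar S/2$. Adding these two bounds proves (\ref{goal}). From now on, $\sigma<5/6$.

\textit{Step 3: A moment bound.} Since $1-p^j\leq qj$,
\begin{align*}
u^2&=\sum_{j=1}^K\big[(1-p^j)+(1-p^{j-1})\big]qp^{j-1}\leq2g-qu .
\end{align*}
Put $\mu=\E[u^2]/x\leq1$. Then $x\leq\mu\leq2\sigma-q$. Define $\theta=1/T$ and $z=q/(2\sigma)\in(0,1/2]$. From $T\geq1+q/x$ and (\ref{rlow}),
\begin{align}\label{z}
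\theta\leq1-z,\qquad r\geq2.84-z\sigma .
\end{align}

\textit{Step 4: Moderate windows.} Let the batteryless node use $K$. By (\ref{win}) and (\ref{Tfacts}),
\[P_1\leq2T+d+(1+d)\sigma+a .\]
Since $a\leq ra$, (\ref{goal}) follows if
\[2T+d+(1+d)\sigma-r(T+d\sigma)\leq0 .\]
For fixed $T$ and $\sigma$, the left side is affine in $d\in[0,T]$. At $d=0$ it is $\sigma-(r-2)T\leq\sigma-\eta<0$. At $d=T$, after division by $T$, it is
\[3+\sigma+\sigma\theta-r(1+\sigma)\leq0.16-0.84\sigma+z\sigma^2\]
by (\ref{z}). We are done unless the last expression is positive. As $z\leq1/2$, it is negative at $\sigma=1/4$ and $\sigma=1$, and by convexity between them. In the remaining case, therefore,
\begin{align}\label{short}
\sigma<\frac14,\qquad \sigma<\frac{0.16+z/16}{0.84}\leq\frac4{21}+\frac z{13}.
\end{align}

\textit{Step 5: Short windows.} Assume (\ref{short}) and use $K'=2K$. By (\ref{ug}),
\[u'=2u-u^2,\qquad g'=2g(1-u)+u^2 .\]
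Thus $x'=x(2-\mu)\geq2x(1-\sigma)$ and $a'\leq2a$. Step 3 and the Cauchy--Schwarz inequality give $2\E[gu]\geq\E[u^3]\geq x\mu^2$. Hence
\[\E[g']\leq x(2\sigma+\mu-\mu^2)\leq2\sigma x(2-\mu),\]
where the last inequality is $(2\sigma-\mu)(1-\mu)\geq0$. So $\sigma'\leq2\sigma$, and (\ref{win}) yields
\[P_1\leq(1+d)(1+2\sigma)+\frac{2T-1}{2(1-\sigma)}+2a .\]
Subtract the right side of (\ref{goal}) and drop $(2-r)a\leq0$. The coefficient of $d$ is $1+2\sigma-r\sigma>0$, so we may raise $d$ to $T$. After division by $T$, it remains to bound
\[(1+\theta)(1+2\sigma)+\frac{2-\theta}{2(1-\sigma)}-r(1+\sigma).\]
This increases in $\theta$. By (\ref{z}), it is at most
\begin{align}\label{last}
\chi(\sigma)-z\Big[1+\sigma-\sigma^2-\frac1{2(1-\sigma)}\Big],
\end{align}
where $\chi(\sigma)=1.16\sigma-0.84+\frac{1}{2(1-\sigma)}$. On $[0,1/4]$, the bracket is at least $1/3$ and $0<\chi'<3$. Also, $\chi(4/21)<0.221-0.84+0.618<0$. By (\ref{short}), the quantity (\ref{last}) is at most $3z/13-z/3<0$. This proves (\ref{goal}).
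\end{Proof}

Non-preemption is needed for any constant bound. Indeed, $P_1\geq c$ always, whereas a node that may abort S/C after time $\delta$ has an average peak AoI in (\ref{test}) that does not depend on $c$.

\subsection{General Recharge Times}

The constant $\bar r$ requires neither Poisson energy nor the ability to measure outage times. In this subsection only, recharge times are i.i.d. with any distribution of mean $1/\lambda\in(0,\infty)$. The batteryless node waits for a fresh recharge after each operation, and the ideal node sees these times as interarrival times.

\begin{Theorem}\label{gen}
For each such distribution, the infimum of the average peak AoI over batteryless window policies is at most $\bar rP^*$. Moreover, the supremum of $P_1/P^*$ over $p_e$, $D$ and the distribution of $C$ equals $\bar r$.
\end{Theorem}
\begin{Proof}
Formula (\ref{win}) and Lemma \ref{ideal} use only the mean recharge time and the strong law. Steps 4 and 5 use window policies, so only Step 2 has to be replaced.

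Let $V$ solve $\E[(V-X-qN)^+]=c+q$. By (\ref{win}), the window with delivery event $\{X+qN\leq V\}$ achieves $1+d+V$. With $t$ as in Step 2, Lemma \ref{sep} gives $\E[(V-qN)^+]\leq2t-1$. As in that step, it suffices to show $V\leq v\triangleq\bar rt-1$. This follows if
\begin{align}\label{det}
\E[\min\{qN,v\}]\leq(\bar r-2)t .
\end{align}
The left side is at most $1$, which settles $t\geq6/5$. Otherwise $q\leq t-1<1/5$, so $-\ln p\leq q(1+q)\leq qt$. As a function of $v$, the left side of (\ref{det}) linearly interpolates the concave function $1-p^{v/q}$ at multiples of $q$. It is therefore at most $1-e^{-(\bar rt-1)t}$. This expression equals $\bar r-2$ at $t=1$. Its derivative $(2\bar rt-1)e^{-(\bar rt-1)t}$ decreases on $t\geq1$ and starts below $0.75<\bar r-2$. This proves (\ref{det}).

For sharpness, the proof of Theorem \ref{opt} remains valid for $B=1$, since every recharge is a fresh draw. Scale the given distribution to mean $q$. As $q\to0$, $qN$ converges in distribution to a unit exponential and $Q_1/(qN)\to1$ in probability. In the test instances with $c=1+q$, let $\delta\to0$ and then $q\to0$. We get $P_1\to1+w(1)$ and $\limsup P^*\leq1$.
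\end{Proof}

\section{The Case without Feedback}

We return to Poisson energy. Let $P_1^{\rm nf}$ be the optimal average peak AoI of a batteryless node that receives no feedback. We compare it with the ideal node, which keeps its feedback. Put
\[\varphi=\frac{1+\sqrt5}{2},\quad\tau=2\ln\varphi,\quad R=\varphi^2+\tau=3.580\ldots,\]
and note that $1-e^{-\tau}=1/\varphi$ and $0.96<\tau<1$.

\begin{Theorem}\label{nofb}
The supremum of $P_1^{\rm nf}/P^*$ over $p_e$, $D$ and all finite-mean distributions of $C$ equals $R$.
\end{Theorem}
\begin{Proof}
\textit{Upper bound.} Fix a window $K$. Let $k_0=\lceil\tau/q\rceil$ and write $L=qk_0=\tau+\epsilon$, where $0\leq\epsilon<q$. Then $0.96<L<2$ and $T\geq1+\epsilon>L$.

Let the node send each packet exactly $K'=\min\{K,k_0\}$ times. A packet takes mean time $c+q+(1+d)\E[qK']$. Since $qK'+g'=(1+qK')u'$ by (\ref{ug}), the average peak AoI is
\[(1+d)(1+\ell)+\frac{c+q+\E[Cu']}{x'},\qquad\ell\triangleq\frac{\E[qK'u']}{x'}\leq L .\]
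We have $u\geq u'=\min\{u,1-p^{k_0}\}\geq u(1-e^{-L})$. So $\xi\triangleq x'/x$ satisfies $1/\varphi\leq1-e^{-L}\leq\xi\leq1$, and $\E[Cu']/x'\leq\varphi a\leq Ra$. By Lemma \ref{ideal} and (\ref{Tfacts}), it suffices to prove
\begin{align}\label{goal2}
(1+d)(1+\ell)+\frac{2T-1}{\xi}\leq R(T+d\sigma).
\end{align}
Both sides are affine in $d$, so we check $d=0$ and $d=T$.

At $d=0$, the left side is at most $1+L+(2T-1)/(1-e^{-L})$. Its slope in $T$ is at most $2\varphi<R$, so it is enough to take $T=1+\epsilon$. Using $e^L-1\geq\varphi(1+\varphi\epsilon)$, we bound it there by
\[2+\tau+3\epsilon+\frac{1+2\epsilon}{\varphi(1+\varphi\epsilon)}\leq R+2\varphi\epsilon\leq R(1+\epsilon).\]
The first inequality uses $(1+2\epsilon)/(1+\varphi\epsilon)\leq1+(2-\varphi)\epsilon$.

At $d=T$, we need a lower bound on $\sigma$. The function $H(v)=1-v/(e^v-1)$ is concave with $H(0)=0$. By (\ref{ug}) and $p\leq e^{-q}$,
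\[g'\geq u'H(qK')\geq qK'u'\,H(L)/L .\]
Also $g-g'\geq L(u-u')$, since the extra terms in $g$ have $qj>L$. Thus $\sigma\geq\xi\ell H(L)/L+(1-\xi)L$. With $\theta=1/T$, (\ref{goal2}) follows from
\[(1+\theta)(1+\ell)+\frac{2-\theta}{\xi}\leq R\Big[1+\xi\ell\frac{H(L)}{L}+(1-\xi)L\Big].\]
The left side minus the right is affine in $\ell\in[0,L]$ and convex in $\xi\in[1/\varphi,1]$. It is therefore largest at a corner. Using $\theta\leq1$ and $\theta L\leq1$, the four corners $(\ell,\xi)$ reduce to
\begin{align*}
(0,1):&\quad 3\leq R,\\
(0,1/\varphi):&\quad 1+2\varphi\leq R\,(1+L/\varphi^2),\\
(L,1):&\quad 4+L\leq R\,(1+H(L)),\\
(L,1/\varphi):&\quad 2+\varphi+2L\leq R\,(1+H(L)/\varphi+L/\varphi^2).
\end{align*}
The first is clear, and the second follows from $4.24<4.89$. In the last two, the right sides are concave in $L$, so we check $L=0.96$ and $L=2$. We have $H(0.96)>0.404$ and $H(2)>0.686$. The third inequality follows from $4.96<5.02$ and $6<6.03$, and the fourth from $5.54<5.78$ and $7.62<7.83$.

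\textit{Lower bound.} Fix $1<v<R$ and any batteryless policy without feedback. Let $k_i$ be the number of times packet $i$ is sent. We may assume that there are infinitely many packets and that all $k_i$ are finite, since otherwise deliveries stop. Let $\rho_{ij}$ be the $j$th arrival time of the Poisson process attached to packet $i$ in the proof of Theorem \ref{opt}. Packet $i$ is delivered exactly when $N_i\leq k_i$, with system time at least $\rho_{iN_i}$. Put
\[M_i=\mathbf{1}\{N_i\leq k_i\}(v-\rho_{iN_i})^+ .\]
By (\ref{peaks}), $\Pi_n-nv\geq t_{n+1}'-t_1'-\sum_{i\leq J_n}M_i$.

Without feedback, all the $k_i$ and $\rho_{ij}$ are independent of the erasures. Conditioned on them, the $M_i$ are independent and bounded. Hence, almost surely,
\[\sum_{i\leq J}M_i=\sum_{i\leq J}\sum_{j\leq k_i}qp^{j-1}(v-\rho_{ij})^++o(J).\]
All transmissions of packets $1,\ldots,J_n$ precede $t'_{n+1}$. The idle time needed per energy unit tends to $q>pq$, so eventually $t_{n+1}'\geq\sum_{i\leq J_n}(C_i+pqk_i)$. Together, these facts give
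\begin{align}\label{nf}
\Pi_n-nv\geq\sum_{i\leq J_n}(C_i-\Gamma_i)-o(J_n),
\end{align}
where
\[\Gamma_i=\sum_{j\geq1}q\big[p^{j-1}(v-\rho_{ij})^+-p\big]^+\]
are i.i.d. and do not depend on the policy.

Write this sum as an integral over $t>0$ with $j=\lceil t/q\rceil$. The integrand is at most $v$ and vanishes for $t\geq2+\ln v$. As $q\to0$, we have $p^{j-1}\to e^{-t}$, and $\rho_{ij}\to t$ in probability. By bounded convergence,
\[\E[\Gamma]\to\int_0^\infty\big[e^{-t}(v-t)-1\big]^+dt .\]
At $v=R$, the integrand is positive exactly for $t<\tau$, and the integral is $(R-1-\tau)(1-e^{-\tau})=1$. For $v<R$ it is smaller than $1$.

So, for all small $q$ and every instance with $c\geq1$, (\ref{nf}) gives $P_1^{\rm nf}\geq v$. The test instances with $c=1+q$ have $\limsup_{\delta\to0}P^*\leq1+q$. Letting $q\to0$ and then $v\uparrow R$ completes the proof.
\end{Proof}

\section{Numerical Results}

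Table \ref{tab} evaluates Theorems \ref{store} and \ref{main}. Its last column is the smallest $B$ for which further storage saves at most $1\%$ of the average peak AoI in every instance. This size can be chosen from $p_e$ alone.

\begin{table}[!t]
\centering
\caption{Worst-case improvements with feedback}
\label{tab}
\begin{tabular}{c|c|c|c}
$p_e$ & $\sup P_1/P^*$ & $\sup\,(1-P_\infty/P_2)$ & $B$ for $1\%$\\ \hline
0 & 2.491 & 0 & 2\\
0.2 & 2.540 & 6.4\% & 4\\
0.5 & 2.632 & 15.9\% & 6\\
0.8 & 2.750 & 25.4\% & 17\\
0.9 & 2.795 & 28.6\% & 34
\end{tabular}
\end{table}

The instances that approach $r(p_e)$ have rare and very long S/C operations. During these, a node that keeps harvesting collects the energy for many fast updates. Gains can be much smaller at moderate variance. Consider the operating point of \cite{or}, in its own time units: $\lambda=D=1$, $p_e=0.2$, and $C\in\{1,20\}$ with mean $5$. Theorem \ref{opt} gives $P_1\approx13.6$, $P_2\approx12.6$ and $P_\infty\approx12.35$, and Lemma \ref{ideal} gives $8.58\leq P^*\leq9.84$. Here one extra energy unit provides about $80\%$ of the gain available from storage alone. Harvesting during operations then adds about twice that whole gain.

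\section{Conclusions}

We determined how far the optimal average peak AoI of intermittent status updating can be lowered when the energy source, the non-preemptive processor and the transmitter stay the same. For Poisson energy and with feedback, storage beyond $B$ units saves at most a fraction $\beta p_e^{B-1}$ if harvesting pauses during operations. Storage, concurrency and advance knowledge together gain at most the sharp factor $r(p_e)<2.842$. Against a batteryless node without feedback, the sharp factor over all parameters is $\varphi^2+2\ln\varphi$. The corresponding constants for time-average AoI, and for S/C times of limited variance, are not determined here.

\begin{thebibliography}{14}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{IEEE INFOCOM}, 2012.

\bibitem{survey} R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' arXiv:2007.08564, 2020.

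\bibitem{ozel} O. Ozel, ``Timely status updating through intermittent sensing and transmission,'' arXiv:2001.01122, 2020.

\bibitem{or} O. Ozel and P. Rafiee, ``Intermittent status updating through joint scheduling of sensing and retransmissions,'' arXiv:2102.07075, 2021.

\bibitem{wu} X. Wu, J. Yang, and J. Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' \emph{IEEE Trans. Green Commun. Netw.}, vol. 2, no. 1, 2018.

\bibitem{bacinoglu} B. T. Bacinoglu, Y. Sun, E. Uysal-Biyikoglu, and V. Mutlu, ``Achieving the age-energy tradeoff with a finite-battery energy harvesting source,'' in \emph{IEEE ISIT}, 2018.

\bibitem{arafa1} A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 1, 2020.

\bibitem{arafa2} A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, ``Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources,'' \emph{IEEE Trans. Green Commun. Netw.}, vol. 6, no. 1, 2022.

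\bibitem{feng} S. Feng and J. Yang, ``Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback,'' arXiv:1808.05141, 2018.

\bibitem{ceran} E. T. Ceran, D. G\"und\"uz, and A. Gy\"orgy, ``Reinforcement learning to minimize age of information with an energy harvesting sensor with HARQ and sensing cost,'' in \emph{IEEE INFOCOM Workshops}, 2019.

\bibitem{gong} J. Gong, J. Zhu, X. Chen, and X. Ma, ``Sleep, sense or transmit: Energy-age tradeoff for status update with two-thresholds optimal policy,'' arXiv:2108.06007, 2021.

\bibitem{liu} W. Liu, X. Zhou, S. Durrani, H. Mehrpouyan, and S. D. Blostein, ``Energy harvesting wireless sensor networks: Delay analysis considering energy costs of sensing and transmission,'' arXiv:1509.06089, 2015.

\bibitem{champati} J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, ``On the minimum achievable age of information for general service-time distributions,'' arXiv:2001.06831, 2020.

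\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol. 2, no. 3, 2000.

\end{thebibliography}

\end{document}
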